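# Efficiency equivalent polyhedra may all be exponentially large

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the usual Pareto order on $\mathbb R^n$, we construct polytopes with at most $(1+\varepsilon)n$ facets and at most $\varepsilon n$ efficient extreme points, such that every polyhedron with the same efficient set has exponentially many vertices, extreme directions and facets in total. When general pointed ordering cones are allowed, we determine the worst case of this total up to a constant factor in the exponent. The proofs turn quantum low-density parity-check codes into lower bounds for nested polyhedra.

*2020 Mathematics Subject Classification.* 90C29, 52B05.

*Key words and phrases.* Multiple objective linear programming, efficiency equivalence, double description, nested polytopes, quantum LDPC codes.

## 1. Introduction

Several methods of multiple objective linear programming replace a polyhedron by a simpler one with the same efficient set. Such *efficiency equivalent* polyhedra were used in the outcome space by Dauer and Saleh [6], Gallagher and Saleh [10] and Benson [3], and in the decision space by Kim [14]. The outer approximation algorithms of [3] and [14] finish with both the inequalities and the vertices of one of them.

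Either list can be kept short. For the Pareto order, a polytope $X\subset\mathbb R^n$ is itself a choice with no more inequalities than the input. The polyhedron $X-\mathbb R^n_+$ has only efficient vertices and $n$ extreme directions, which led Burton and Ozlen [5] to prefer it to Benson's bounded polytope. We ask whether some efficiency equivalent polyhedron always makes *both* lists short, compared with the input and the number of efficient extreme points.

We show that the answer is no, by an exponential margin, already for the Pareto order (Theorem 2.1). For general pointed ordering cones we find the order of the exponent, with examples whose efficient set is a star of edges (Theorem 2.2). The lower bounds of [1], [4] and [5] concern particular polyhedra, or those produced by particular classes of algorithms. Ours hold for every polyhedron with the given efficient set, whether or not it contains $X$.

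The underlying fact concerns a polytope with $O(n)$ vertices inside a polytope with $O(n)$ facets. It can happen that every polytope between them has $2^{\Omega(n)}$ vertices and facets in total (Theorem 2.3). The best earlier bound known to us is $2^{\Omega(\sqrt n)}$. It follows from the inequality of Figiel, Lindenstrauss and Milman [9], applied between a cube and an inscribed Hadamard cross-polytope. That inequality is tight in general [19], and Barvinok's exponential improvement [2] requires one of the two numbers to be linear in $n$.

Our tool is the existence of good quantum LDPC codes, discovered by Panteleev and Kalachev [20]. Hopkins and Lin [11] used these codes for a different kind of lower bound in optimization.

## 2. The size of efficiency equivalent polyhedra

Consider the problem
$$\text{(VP)}\qquad \max Cx,\quad x\in X,$$
where $C$ is a $p\times n$ matrix and $X\subset \mathbb R^n$ is a full-dimensional polytope with $m$ facets. The ordering cone is $C_0=\{x:Cx\ge0\}$. A point $x$ of a polyhedron $Q$ is *efficient* if no $x'\in Q$ satisfies $Cx'\ge Cx$ and $Cx'\ne Cx$. The set of these points is $Q_E$. As in [14], $Q$ is *efficiency equivalent* to $X$ if $Q_E=X_E$.

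**Definition 2.1.** The *size* $s(Q)$ is the least value of $|V|+|V'|+f$ such that $Q=\operatorname{conv}V+\operatorname{cone}V'$ and $Q$ is the solution set of $f$ linear inequalities.

For a full-dimensional polyhedron without lines, this is the total number of vertices, extreme directions and facets.

**Theorem 2.1.** *Let $C$ be the identity matrix. For every $\varepsilon>0$ there is $c>0$ such that, for all large $n$, some full-dimensional polytope $X\subset\mathbb R^n$ has at most $(1+\varepsilon)n$ facets and at most $\varepsilon n$ efficient extreme points, while every efficiency equivalent polyhedron has size at least $2^{cn}$.*

**Theorem 2.2.** *There are constants $c,K>0$ such that, for $n\ge K$ and $M\ge Kn$, there is a problem* (VP) *in $\mathbb R^n$ with the following properties.*

(i) *$m,p\le M$, and $C_0$ is pointed with nonempty interior.*

(ii) *$X_E$ is a union of at most $M$ edges with a common endpoint.*

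(iii) *Every efficiency equivalent polyhedron has size at least $(M/n)^{cn}$.*

**Theorem 2.3.** *There are constants $c,K>0$ such that, for $n\ge K$ and $M\ge Kn$, there are full-dimensional polytopes $P_1\subseteq P_2\subset\mathbb R^n$, where $P_1$ has at most $M$ vertices and $P_2$ has at most $M$ facets, and every polytope between them has size at least $(M/n)^{cn}$.*

An $n$-polytope with $m$ facets has size at most $m+\binom mn\le 2(em/n)^n$. So all three bounds are optimal up to the constant in the exponent. Theorems 2.2 and 2.3 are proved in Section 4, and Theorem 2.1 in Section 5.

Write $F^*=\{x:\langle f,x\rangle\ge0\text{ for all }f\in F\}$. For a polyhedral cone $R$, let $s_0(R)$ be the least value of $|V|+|F|$ with $R=\operatorname{cone}V=F^*$. If $q\in Q$, then $\operatorname{cone}(Q-q)$ is generated by the translated points and the directions of $Q$, and is defined by the inequalities active at $q$. Hence
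$$s_0(\operatorname{cone}(Q-q))\le s(Q).\tag{1}$$

**Lemma 2.1.** *If $Q$ is efficiency equivalent to $X$, then $X_E\subseteq Q\subseteq X-C_0$.*

*Proof.* Since $Q_E=X_E\neq\emptyset$, every recession direction $d$ of $Q$ with $Cd\ge0$ satisfies $Cd=0$. So for $x\in Q$, the sum of the criteria attains its maximum on $Q\cap(x+C_0)$. A maximizer lies in $Q_E\subseteq X$. □

**Lemma 2.2.** *Let $x^0\in X$. Put $X'=\operatorname{conv}\big((X\times\{0\})\cup\{(x^0,-1)\}\big)$ and $C'(x,u)=(Cx,u)$. Then $X'$ has $m+1$ facets and $X'_E=X_E\times\{0\}$. The least size of an efficiency equivalent polyhedron is at least as large for $X'$ as for $X$.*

*Proof.* The first two claims hold because $X'$ is a pyramid contained in $X\times[-1,0]$. Let $Q'$ be efficiency equivalent to $X'$. By Lemma 2.1, $u\le0$ on $Q'$. The face $Q'\cap\{u=0\}$, regarded in $\mathbb R^n$, is therefore efficiency equivalent to $X$, and its size is at most $s(Q')$. □

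We also use the following standard property of faces.

**Lemma 2.3.** *Let $R=\operatorname{cone}V=F^*$ with $V,F$ finite. Let $W$ be the linear span of the smallest face of $R$ containing a set $S\subseteq R$. Then $V\cap W$ spans $W$, and $F\cap W^\perp$ spans $W^\perp$. Every element of $R^*$ orthogonal to $S$ lies in $W^\perp$.*

## 3. Sparse codes over the real numbers

Let $\operatorname{wt}(z)$ denote the number of nonzero entries of $z$.

**Definition 3.1.** A *$(k,w,D)$-code* is a pair of finite sets $\mathcal H,\mathcal G\subset[-1,1]^k$ of nonzero vectors, called *checks*, whose linear spans $H,G$ satisfy the following conditions.

(a) Each check has at most $w$ nonzero entries, and each coordinate is nonzero in at most $w$ checks.

(b) $H\subsetneq G^\perp$.

(c) $\operatorname{wt}(z)\ge D$ for every $z\in(G^\perp\setminus H)\cup(H^\perp\setminus G)$.

**Proposition 3.1.** *There are constants $w,\delta>0$ and an increasing sequence of even integers $k$, with bounded ratios of consecutive terms, for which there is a $(k,w,\delta k)$-code with $\dim(G^\perp/H)\ge k/4$.*

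We call these $k$ *admissible*. The codes are the quantum Tanner codes of Leverrier and Zémor [16], [17], and the distance argument follows ideas of [7], [8], [17]. We give a proof because we need real coefficients.

Let $U_1,U_2$ be subspaces of $\mathbb F^\Delta$, where $\mathbb F$ is a field. A *line* of a $\Delta\times\Delta$ matrix is a row or a column. A *line word* is a matrix that vanishes outside one line, where this line is a column belonging to $U_1$ or a row belonging to $U_2$. The line words span $U_1\boxplus U_2:=(U_1^\perp\otimes U_2^\perp)^\perp$. The pair $(U_1,U_2)$ is *$\rho$-expanding* if each $x\in U_1\boxplus U_2$ is a sum of at most $\operatorname{wt}(x)/(\rho\Delta)$ line words.

We recall two known results.

**Proposition 3.2.** ([12, Theorem 1], applied to a random pair and to its dual) *There is $\rho_0\in(0,1]$ such that, for all large $\Delta$, there are $U_1,U_2\subset\mathbb F_2^\Delta$ of dimensions $\lfloor\Delta/4\rfloor$ and $\Delta-\lfloor\Delta/4\rfloor$ for which $(U_1,U_2)$ and $(U_1^\perp,U_2^\perp)$ are both $\rho_0$-expanding.*

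**Proposition 3.3.** ([18]) *Let $\Delta-1\equiv1\pmod 4$ and $q\equiv1\pmod{4(\Delta-1)}$ be primes. Then $\Gamma=\mathrm{PSL}_2(\mathbb F_q)$ has a symmetric subset $S$ of $\Delta$ elements such that the adjacency operator of the Cayley graph has norm at most $2\sqrt{\Delta-1}$ on functions with sum zero.*

The next lemma uses a closure argument of the kind found in [13].

**Lemma 3.1.** *Proposition 3.2 holds over $\mathbb R$, with some absolute constant $\rho>0$ in place of $\rho_0$.*

*Proof.* Up to the order of coordinates, the binary spaces $U_i$ and $U_i^\perp$ have generator matrices $(I\ \ Z_i)$ and $(-Z_i^\top\ \ I)$. Read $Z_i$ as an integer $0/1$ matrix. The two matrices then generate a real subspace and its orthogonal complement. Put $\theta=\rho_0^2/4$ and $\rho=\theta^2/4$. We treat the real pair $(U_1,U_2)$; the dual pair is handled in the same way.

Let $x\in U_1\boxplus U_2$ be real. Since $2\Delta$ line words always suffice, we may assume $\operatorname{wt}(x)<\theta^2\Delta^2/2$. Let $\mathcal L$ be the set of lines containing at least $\theta\Delta$ nonzero entries of $x$. Then
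$$|\mathcal L|\le 2\operatorname{wt}(x)/(\theta\Delta)<\theta\Delta .$$
Let $\Omega$ be the union of these lines and the support of $x$. We have $|\Omega|\le2\theta\Delta^2$, and every line outside $\mathcal L$ meets $\Omega$ in fewer than $2\theta\Delta$ positions.

Consider a *binary* element $y\in U_1\boxplus U_2$ supported in $\Omega$. It is a sum of at most $\rho_0\Delta/2$ nonzero line words on distinct lines. Each word has weight at least $\rho_0\Delta$, by expansion applied to the word itself. So each of these lines contains at least $\rho_0\Delta/2\ge2\theta\Delta$ nonzero entries of $y$, and belongs to $\mathcal L$.

Let the columns of an integer matrix $M_1$ be the generating line words on the lines of $\mathcal L$, viewed in $\mathbb Z^\Omega$. Let the rows of $M_2$ be the tensor products of the generators of $U_1^\perp$ and $U_2^\perp$, restricted to $\Omega$. Then $M_2M_1=0$ over $\mathbb Z$, and we have shown that the ranks modulo $2$ add up to $|\Omega|$. The real ranks are no smaller, so $\ker M_2=\operatorname{im}M_1$ over $\mathbb R$. Hence $x$ is a sum of at most $|\mathcal L|\le\operatorname{wt}(x)/(\rho\Delta)$ line words. □

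*Proof of Proposition 3.1.* Fix $\Delta$ as in Proposition 3.3, so large that Lemma 3.1 applies and $4\sqrt\Delta\le\rho\Delta/2$. Put $k=\Delta^2|\Gamma|$. As $q$ varies, consecutive values of $k$ have bounded ratios, by the prime number theorem for arithmetic progressions.

*Construction.* Form a graph on $\Gamma\times\{0,1\}^2$ by joining $(g,0,j)$ to $(ag,1,j)$ and $(g,i,0)$ to $(gb,i,1)$, for $a,b\in S$. The vertex $(g,i,j)$ has *type* $(i,j)$, and is even or odd according to $i+j$. Index the coordinates of $\mathbb R^k$ by the *squares* $(g,a,b)$, whose vertices are $(a^igb^j,i,j)$.

The squares at a vertex form an $S\times S$ array, indexed by $(a,b)$. Those containing a given edge form the same line of the arrays at its two ends. So we may speak of a line word on an edge.

Let $\mathcal H$ consist of a basis of $U_1\otimes U_2$ at each even vertex, and $\mathcal G$ of a basis of $U_1^\perp\otimes U_2^\perp$ at each odd vertex, suitably scaled. Condition (a) holds with $w=4\Delta^2$. The arrays of an even and an odd vertex are disjoint or share exactly one line, so $H\perp G$. Also $\dim H,\dim G\le2|\Gamma|\cdot3\Delta^2/16=3k/8$. Therefore $\dim(G^\perp/H)\ge k/4$.

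*Distance.* Let $z\in G^\perp\setminus H$. Consider families $f=(f_e)$ of line words, one on each edge, with $\sum_e f_e=0$. Let $\pi(f)$ be the sum of the $f_e$ over the edges having an end of type $(1,0)$.

The restriction of $z$ to the array of an odd vertex lies in $U_1\boxplus U_2$. Decompose these restrictions into line words, and change the signs at vertices of type $(0,1)$. This gives a family with $\pi(f)=z$ and at most $2\operatorname{wt}(z)/(\rho\Delta)$ nonzero members.

Among all families with $\pi(f)\in z+H$, choose one with the fewest nonzero members. Let $\phi(v)$ count its nonzero members at the vertex $v$. Then $\phi\ne0$ and
$$\operatorname{wt}(\phi)\le 4\operatorname{wt}(z)/(\rho\Delta).\tag{2}$$

Put $x_v=\sum_{e\ni v}f_e$. Replace the words at $v$ by another decomposition of $x_v$. This preserves $\sum_ef_e$, and for odd $v$ it preserves $\pi(f)$. For even $v$, the total changes in the rows and in the columns are opposite, so both lie in $U_1\otimes U_2$, and $\pi(f)$ changes by an element of $H$. Minimality therefore gives $\rho\Delta\,\phi(v)\le\operatorname{wt}(x_v)$.

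If $x_v$ is nonzero on a square, then an edge of that square not containing $v$ carries a nonzero word. This edge contains a neighbour of $v$, and together with $v$ it determines the square. Consequently
$$\rho\Delta\,\phi(v)\le\sum_{u\sim v}\phi(u).$$

The adjacency operator has norm $2\Delta$ on functions that are constant on each type, and norm at most $4\sqrt\Delta$ on their orthogonal complement. By Cauchy–Schwarz, the projection of $\phi$ onto the former space has squared norm at most $\|\phi\|^2\operatorname{wt}(\phi)/|\Gamma|$. Multiplying the last inequality by $\phi(v)$ and summing gives
$$\rho\Delta\le4\sqrt\Delta+2\Delta\operatorname{wt}(\phi)/|\Gamma|.$$
Thus $\operatorname{wt}(\phi)\ge\rho|\Gamma|/4$, and (2) yields $\operatorname{wt}(z)\ge\delta k$ with $\delta=\rho^2/(16\Delta)$. For $z\in H^\perp\setminus G$, exchange even and odd vertices and use $(U_1^\perp,U_2^\perp)$. □

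## 4. Nested cones and general ordering cones

We attach to each coordinate of a code a block of variables that can record one of $N$ labels. A sparse check needs few vectors to cover all labelings of its support. On the other hand, every labeling of all the coordinates will force an intermediate cone to have a generator or an inequality that records at least $D$ of the labels.

Fix a $(k,w,D)$-code and an integer $N\ge3$. For $\tau\in[N]=\{1,\dots,N\}$ put
$$u_\tau=(1,\tau,\tau^2),\qquad \ell_\tau=(\tau^2,-2\tau,1),\qquad o=(1,0,1),$$
so that $\langle\ell_\tau,u_{\tau'}\rangle=(\tau-\tau')^2$. We work in $(\mathbb R^3)^k\times\mathbb R^k$, with points $(x,z)$. Write $v^{[i]}$ for the vector $v$ placed in the $i$-th block of $x$. Let $A$ and $B$ consist of the vectors
$$\begin{aligned}
A:&\quad (u_\tau^{[i]},0),\qquad (o^{[i]},\pm e_i),\qquad \Big(\sum_{i\in\operatorname{supp}h}u_{t_i}^{[i]},\ \pm h\Big),\\
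B:&\quad (\ell_\tau^{[i]},0),\qquad (o^{[i]},\pm e_i),\qquad \Big(\sum_{i\in\operatorname{supp}g}\ell_{t_i}^{[i]},\ \pm g\Big),
\end{aligned}\tag{3}$$
where $i\in[k]$, $\tau\in[N]$, $t\in[N]^k$, $h\in\mathcal H$ and $g\in\mathcal G$. Both sets span $\mathbb R^{4k}$ and have at most $4wkN^w$ elements.

We have $A\subset B^*$. Indeed, take one vector from each set. If neither is of the second kind, their $z$-parts are orthogonal and the blocks contribute nonnegative terms. Otherwise only one index $i$ contributes. Its $z$-term is at least $-1$, and if that term is nonzero, the block contributes at least $1$.

**Proposition 4.1.** *Every polyhedral cone $R$ with $A\subset R\subseteq B^*$ satisfies $s_0(R)\ge(N/2)^D$.*

*Proof.* Let $R=\operatorname{cone}V=F^*$. For $t\in[N]^k$, let $A_t$ and $B_t$ consist of the vectors of the first and third kinds in (3) whose labels agree with $t$. Then $A_t\perp B_t$. Let $W_t$ be the span of the smallest face of $R$ containing $A_t$. By Lemma 2.3, $B_t\subset W_t^\perp$. Hence
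$$\begin{aligned}
(x,z)\in W_t&\ \Longrightarrow\ z\in G^\perp\text{ and }\langle\ell_{t_i},x_i\rangle=0\text{ for all }i,\\
(\alpha,\beta)\in W_t^\perp&\ \Longrightarrow\ \beta\in H^\perp\text{ and }\langle u_{t_i},\alpha_i\rangle=0\text{ for all }i.
\end{aligned}\tag{4}$$

A *witness* for $t$ is either a vector $(x,z)\in V\cap W_t$ with $z\notin H$, or a vector $(\alpha,\beta)\in F\cap W_t^\perp$ with $\beta\notin G$. Every $t$ has a witness. For if there is none in $V$, Lemma 2.3 gives $\{0\}\times H^\perp\subseteq W_t^\perp$. Since $H^\perp\not\subseteq G$ and $F\cap W_t^\perp$ spans $W_t^\perp$, there is one in $F$.

A witness $(x,z)\in V$ has $\operatorname{wt}(z)\ge D$. It lies in $B^*$, so $|z_i|\le\langle o,x_i\rangle$, and at least $D$ blocks $x_i$ are nonzero. For each of them, $\langle\ell_\tau,x_i\rangle$ is a nonzero polynomial in $\tau$ of degree at most two. By (4), $(x,z)$ is a witness for at most a fraction $(2/N)^D$ of all $t$. The same argument applies to members of $F\subset A^*$. Therefore $|V|+|F|\ge(N/2)^D$. □

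**Proposition 4.2.** *There is a problem* (VP) *in $\mathbb R^{4k}$ with $m,p\le20w^2kN^w$, whose ordering cone is pointed with nonempty interior, and whose efficient set is a union of at most $16w^2kN^w$ edges with a common endpoint, such that every efficiency equivalent polyhedron has size at least $(N/2)^D$.*

*Proof.* The cone $P=B^*$ is pointed and full-dimensional. Put $\sigma=\sum_{b\in B}b$ and
$$X=\{y\in P:\langle\sigma,y\rangle\le1\}.$$

For $J\subseteq[k]$, the points of $P$ with $x_i=0$ for all $i\notin J$ form a face of dimension at most $4|J|$. By Carathéodory's theorem, each element of $A$ is therefore a nonnegative combination of at most $4w$ extreme directions of $P$. Let $E$ be the set of directions used, normalized by $\langle\sigma,r\rangle=1$. For $r\in E$, let $b_r$ be the sum of the elements of $B$ orthogonal to $r$. As a function on $P$, it is nonnegative and vanishes exactly on the ray of $r$.

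For each nonzero face $\Phi$ of $P$ other than these rays, fix a point $y_\Phi$ in its relative interior. Choose $\epsilon>0$ with $\epsilon\langle\sigma,y_\Phi\rangle<\langle b_r,y_\Phi\rangle$ for all $\Phi$ and $r$. Let the rows of $C$ be
$$-b\quad(b\in B),\qquad \epsilon\sigma-b_r\quad(r\in E).$$
Then $C_0\subseteq-P$ is pointed, it contains every $-y_\Phi$, and $-y_P$ is an interior point.

A point of $X$ in the relative interior of such a face $\Phi$ is improved by a small step along $-y_\Phi$. Hence $X_E\subseteq\bigcup_{r\in E}[0,r]$. Conversely, let $y\in X$ satisfy $Cy\ge C(\lambda r)$, where $r\in E$ and $0\le\lambda\le1$. The rows $-b$ force $y=\lambda'r$ with $\lambda'\le\lambda$, and the row $\epsilon\sigma-b_r$ forces $\lambda'\ge\lambda$. So $X_E=\bigcup_{r\in E}[0,r]$.

If $Q$ is efficiency equivalent to $X$, Lemma 2.1 gives $\{0\}\cup E\subset Q\subseteq P$. Thus $A\subset\operatorname{cone}Q\subseteq B^*$, and we apply (1) and Proposition 4.1. □

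*Proof of Theorems 2.2 and 2.3.* Take the code of Proposition 3.1 with the largest admissible $k\le n/4$. Then $k=\Omega(n)$. Put
$$N=\big\lfloor (M/(6w^2n))^{1/w}\big\rfloor .$$
If $K$ is large, then $N\ge3$ and $N/2\ge(M/n)^{1/(2w)}$. So $(N/2)^{\delta k}\ge(M/n)^{cn}$ for some $c>0$. Also $20w^2kN^w+n\le M$. Theorem 2.2 follows from Proposition 4.2 by applying Lemma 2.2 exactly $n-4k$ times.

For Theorem 2.3, put $j=n+1-4k$. Let $P_1$ and $P_2$ be bounded cross-sections of $\operatorname{cone}A\times\mathbb R^j_+$ and $B^*\times\mathbb R^j_+$ by a common hyperplane. The cone over an intermediate polytope meets $\mathbb R^{4k}\times\{0\}$ in a face, and Proposition 4.1 applies to this face. □

## 5. The Pareto order

For the Pareto order, $X-C_0$ has only $n$ extreme directions besides its efficient vertices. So we need a version of Proposition 4.1 in which the outer cone also has few *generators*.

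**Proposition 5.1.** *For every large admissible $k$ there are sets $A,B,T\subset\mathbb R^{4k}$, each consisting of $O(k)$ nonzero vectors, with the following properties.*

(i) *$A$ and $B$ each span $\mathbb R^{4k}$, and $A\subset B^*\subseteq\operatorname{cone}T$.*

(ii) *Each $b\in B$ has a positive inner product with only $O(1)$ elements of $A$.*

(iii) *Every polyhedral cone $R$ with $A\subset R\subseteq\operatorname{cone}T$ satisfies $s_0(R)\ge2^{\Omega(k)}$.*

We need a dimension count, analogous to [12, Lemma 5]. A vector is *$s$-sparse* if it has at most $s$ nonzero entries.

**Lemma 5.1.** *Almost every linear map $\mu:\mathbb R^a\to\mathbb R^b$ has the following property. If a subspace $\Theta$ of dimension $\theta$ is spanned by $s$-sparse vectors and $r=\dim\mu(\Theta)$, then $(\theta-r)(b-r)\le\theta s$.*

*Proof.* Fix $\theta,r,s$ violating the inequality. The independent $\theta$-tuples of $s$-sparse vectors form a semialgebraic set of dimension at most $\theta s$. For each tuple, the maps of rank $r$ on its span form a set of codimension $(\theta-r)(b-r)$. So the pairs (tuple, map) form a semialgebraic set of dimension less than $ab$. Its projection to the space of maps has measure zero. □

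*Proof of Proposition 5.1.* Take the code of Proposition 3.1. We now use two labels, with
$$u_1=\ell_2=(1,0),\qquad u_2=\ell_1=(0,1),\qquad o=(1,1),$$
and points $(x,z,\zeta)\in(\mathbb R^2)^k\times\mathbb R^k\times\mathbb R^k$. Define $A$ and $B$ by (3), with $\zeta=0$. Then add the vectors $(o^{[i]},0,\pm e_i)$ to $A$ and the vectors $(\ell_\tau^{[i]},0,\pm e_i)$ to $B$. As before, both sets span the space and $A\subset B^*$. Property (ii) follows from Definition 3.1(a).

*The set $T$.* Put $L=G^\perp\cap H^\perp$ and $\kappa=\dim L$. Then $G^\perp=H\oplus L$ and $k/4\le\kappa\le k$. Let $\lambda=\lceil2/\delta\rceil$. Choose vectors
$$(z_{ij},\mu_{ij})\in L\times\mathbb R^{k/2}\qquad(i\in[k],\ j\in[\lambda])$$
and a linear map $\nu:\mathbb R^k\to\mathbb R^{k/2}$ generically, so that:

- any $\kappa+k/2$ of these vectors span $L\times\mathbb R^{k/2}$;
- $\nu$ is surjective;
- Lemma 5.1 holds for $\nu$ and for the map $\mu:\mathbb R^{\lambda k}\to\mathbb R^{k/2}$ with columns $\mu_{ij}$.

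Put $y_{ij}=(z_{ij},\nu^\top\mu_{ij})\in\mathbb R^{2k}$ and $\bar o=\sum_i o^{[i]}$. For a number $\Lambda>0$, let $T$ consist of
$$(0,\pm h,0),\qquad(u_\tau^{[i]},\pm\Lambda y_{ij}),\qquad\Big(o^{[i]}-\frac{\bar o}{2k},0,0\Big),\qquad(\bar o,\pm\Lambda e),\tag{5}$$
where $h\in\mathcal H$ and $e$ runs over the coordinate vectors of $\mathbb R^{2k}$. The cone $Y=\operatorname{cone}T$ grows with $\Lambda$, and it contains $(x,0,0)$ whenever $x\ge0$.

*Proof of* (i). Since $B^*$ is finitely generated, it suffices to show that each point $(x,z,\zeta)\in B^*$ lies in $Y$ for large $\Lambda$. Note that $x\ge0$.

Suppose some block $x_i$ has two positive entries. Subtract a small positive multiple of $(o^{[i]}-\bar o/(2k),0,0)$. All entries of the remaining $x$-part are positive, so the vectors of the fourth kind in (5) supply $(z,\zeta)$ when $\Lambda$ is large.

Otherwise $x_i=\omega_iu_{t_i}$ with $\omega_i\ge0$, for some labeling $t$. The inequalities of $B^*$ then give $\zeta=0$, $z\in G^\perp$ and $|z_i|\le\omega_i$. If $z\in H$, the point lies in $Y$. If not, the set $J=\{i:\omega_i>0\}$ has at least $\delta k$ elements. Since $\lambda|J|\ge\kappa+k/2$, there are coefficients $c_{ij}$ with
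$$(z,0)-\sum_{i\in J}\sum_jc_{ij}y_{ij}\in H\times\{0\}.$$
The point lies in $Y$ once $\Lambda\omega_i\ge\sum_j|c_{ij}|$ for all $i\in J$.

*Proof of* (iii). Put $s=\lfloor k/(6\lambda+5)\rfloor$, so that $s<\delta k$. Suppose that $A\subset R\subseteq Y$ and $R=\operatorname{cone}V=F^*$ with $|V|+|F|<2^s$. For $t\in[2]^k$, define $A_t$ and $W_t$ as in Proposition 4.1.

The function $\sum_i\langle\ell_{t_i},x_i\rangle$ is nonnegative on $T$ and zero on $A_t$, so it vanishes on $W_t$. Among the vectors (5), it vanishes only on those of the first kind and on those of the second kind with $\tau=t_i$. Thus every $(x,z,\zeta)\in V\cap W_t$ satisfies
$$x_i\in\mathbb R_+u_{t_i}\ \text{ for all }i,\qquad (z,\zeta)\in (H\times\{0\})+\operatorname{span}\{y_{ij}:x_i\ne0\}.\tag{6}$$
Since $F\subset A^*$, every $(\alpha,\beta,\gamma)\in F\cap W_t^\perp$ satisfies
$$\beta\in H^\perp,\qquad \langle u_{t_i},\alpha_i\rangle=0\ \text{ and }\ |\beta_i|,|\gamma_i|\le\langle o,\alpha_i\rangle\ \text{ for all }i.\tag{7}$$

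In both cases a nonzero block determines $t_i$. So a member of $V$ or $F$ with more than $s$ nonzero blocks occurs for at most $2^{k-s}$ labelings. We can therefore fix $t$ such that all members of $V\cap W_t$ and $F\cap W_t^\perp$ have at most $s$ nonzero blocks.

The space $W_t$ contains all $(u_{t_i}^{[i]},0,0)$. By (6) it has the form $\operatorname{span}\{u_{t_i}^{[i]}:i\in[k]\}\times W'$ with $W'\subseteq G^\perp\times\operatorname{im}\nu^\top$. By Lemma 2.3, the pairs $(z,\zeta)$ in (6) span $W'$, and the pairs $(\beta,\gamma)$ in (7) span $W'^\perp$.

Each such $\beta$ lies in $H^\perp$ and has weight less than $\delta k$, so it lies in $G$. Hence $G^\perp\times\{0\}\subseteq W'$, and
$$W'=G^\perp\times\nu^\top(U)$$
for a subspace $U\subseteq\mathbb R^{k/2}$. Let $r=\dim U$. We bound $r$ from both sides.

The space $\nu^\top(U)^\perp$ has dimension $k-r$ and is spanned by the $s$-sparse vectors $\gamma$. Its image under $\nu$ is $U^\perp$, of dimension $k/2-r$. Lemma 5.1 gives $(k/2)\,r\le(k-r)s$, so $r\le2s$.

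By (6), after factoring out $H$, the space $L\times U$ has a basis whose members are combinations of at most $\lambda s$ vectors $(z_{ij},\mu_{ij})$. Their coefficient vectors span a space $\Theta$ of dimension $\kappa+r$ with $\mu(\Theta)=U$. Since $r\le k/2\le2\kappa$, Lemma 5.1 gives
$$\kappa(k/2-r)\le(\kappa+r)\lambda s\le3\kappa\lambda s .$$
Together the two bounds give $k\le(6\lambda+4)s$, contrary to the choice of $s$. □

It remains to make the elements of $A$ into efficient points, and those of $T$ into independent directions of the ordering cone.

**Proposition 5.2.** *Let $d\ge2$, and let $A,B,T\subset\mathbb R^d$ be finite sets of nonzero vectors. Suppose that $A$ and $B$ each span $\mathbb R^d$, that $A\subset B^*\subseteq\operatorname{cone}T$, and that each $b\in B$ has a positive inner product with at most $\omega$ elements of $A$.*

*Then there is a full-dimensional polytope $X\subset\mathbb R^{d+|A|+|T|}$ with at most $2^\omega|B|+|T|+1$ facets and at most $2|A|+|T|+1$ efficient extreme points for the Pareto order, with the following property. For every efficiency equivalent $Q$, there is a polyhedral cone $R$ with $A\subset R\subseteq\operatorname{cone}T$ and $s_0(R)\le s(Q)$.*

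*Proof.* Choose a linear function $\sigma$ that is positive on $B^*\setminus\{0\}$. Scale it so that every $x\in B^*$ can be written as
$$x=\sum_{y\in T}\theta_y\,y,\qquad 0\le\theta_y\le\sigma(x).\tag{8}$$
It is enough to arrange this for the finitely many extreme directions.

In $\mathbb R^d\times\mathbb R^A\times\mathbb R^T$, define
$$\hat P=\Big\{(x,\eta,\xi):\ x-\sum_{a\in A}\max(\eta_a,0)\,a\in B^*,\quad \xi_y\ge\sigma(x)\text{ for all }y\in T\Big\}.$$
The first condition is equivalent to the inequalities $\langle b,x\rangle\ge\sum_{a\in J}\eta_a\langle b,a\rangle$, for $b\in B$ and $J\subseteq\{a:\langle b,a\rangle>0\}$. So $\hat P$ is a cone defined by at most $2^\omega|B|+|T|$ inequalities. It is full-dimensional, because $B^*$ is.

Let $\mathbf 1$ be the all-ones vector, and put
$$\hat A=\{(a,e_a,\sigma(a)\mathbf 1),\ (0,-e_a,0):a\in A\}\cup\{(0,0,e_y):y\in T\},$$
$$\hat T=\{(y,0,e_y):y\in T\},\qquad \hat Y=\operatorname{cone}(\hat A\cup\hat T).$$
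Clearly $\hat A\subset\hat P$. Also $\hat P\subseteq\hat Y$. Indeed, given a point of $\hat P$, cancel each $\eta_a$ by subtracting a nonnegative multiple of $(a,e_a,\sigma(a)\mathbf 1)$ or of $(0,-e_a,0)$. This leaves $(x',0,\xi')$ with $x'\in B^*$ and $\xi'\ge\sigma(x')\mathbf 1$, which lies in $\hat Y$ by (8).

For small $\epsilon>0$, the function $\psi=\sum_y\xi_y-\epsilon\sum_a\eta_a$ is positive on $\hat A\cup\hat T$. We claim that each element of $\hat A$ has only the trivial representation as a nonnegative combination of $\hat A\cup\hat T$.

- A generator with $\eta_a\ne0$ is the only one with that sign of $\eta_a$. So its own coefficient is at least $1$, and applying $\psi$ excludes everything else.
- For $(0,0,e_y)$, we use $|T|\ge2$. The $\xi$-coordinates exclude the vectors $(a,e_a,\sigma(a)\mathbf 1)$ and all generators indexed by $y'\neq y$. The $\eta$-coordinates then exclude the vectors $(0,-e_a,0)$, and the $x$-coordinates exclude $(y,0,e_y)$.

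Hence each element of $\hat A$ spans an extreme ray of $\hat Y$, and this ray contains no element of $\hat T$.

The set $\hat T$ is linearly independent. Complete it to a basis by interior points of $\hat Y$, and let $\Sigma$ be the cone generated by this basis. Put
$$C_0=-\Sigma,\qquad X=\hat P\cap\{\psi\le1\},\qquad E=\{0\}\cup\{v/\psi(v):v\in\hat A\}.$$
Then $X$ is a full-dimensional polytope, and a linear change of coordinates makes $C_0$ the nonnegative orthant.

Since $\psi\ge0$ on $\Sigma$, we have $\operatorname{conv}E\subseteq X\subseteq\operatorname{conv}E+\Sigma$. So $X_E\subseteq\operatorname{conv}E$, and all efficient extreme points belong to $E$. Conversely, the smallest face of $\hat Y$ containing a point $q\in E$ contains no generator of $\Sigma$. Thus $q=q'+v$ with $q'\in X$ and $v\in\Sigma$ implies $v=0$. This shows $E\subseteq X_E$.

Let $Q$ be efficiency equivalent to $X$. By Lemma 2.1, $E\subset Q\subseteq\hat Y$. The points of $E$ with $x=0$ are the vertices of a simplex whose affine hull is $\{0\}\times\mathbb R^A\times\mathbb R^T$. If $q$ is its barycenter, then
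$$\operatorname{cone}(Q-q)=R\times\mathbb R^A\times\mathbb R^T,$$
where $R$ is the cone generated by the projection of $Q$ to $\mathbb R^d$. We have $A\subset R\subseteq\operatorname{cone}T$, and $s_0(R)\le s(Q)$ by (1). □

*Proof of Theorem 2.1.* By Propositions 5.1 and 5.2, there is a constant $K$ such that each large admissible $k$ yields a polytope whose dimension, number of facets and number of efficient extreme points are all at most $Kk$. Its efficiency equivalent polyhedra all have size $2^{\Omega(k)}$. Take the largest admissible $k\le\min(\varepsilon,1)\,n/K$, and raise the dimension to $n$ by Lemma 2.2. □

**Remark.**

(i) Phase I of the algorithm in [14] ends with the inequalities, vertices and extreme directions of an efficiency equivalent polyhedron. On the examples of Theorem 2.1 these data are exponentially large, whatever starting polyhedron and cuts are used. The same holds for any method ending with both descriptions of such a polyhedron. This includes methods in the outcome space, which coincides here with the decision space.

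(ii) We do not know whether the bound $(M/n)^{cn}$ of Theorem 2.2 holds for the Pareto order when $M/n$ is unbounded. Nor do we know whether Theorem 2.1 holds for nondegenerate polytopes.

## 6. An example

A weaker bound can be obtained without Proposition 3.1, from the real form of Kitaev's toric code [15]. Take the $l\times l$ square grid on a torus, with $l\ge3$, and orient its $k=2l^2$ edges. Let $\mathcal H$ consist of the signed boundaries of the unit squares, and $\mathcal G$ of the signed stars of the vertices.

Then $G^\perp$ is the space of circulations, and $H$ has codimension two in it. A circulation is a combination of cycles in its support, and a cycle with fewer than $l$ edges is contractible and so lies in $H$. The dual grid gives the same conclusion for $H^\perp$ and $G$. Thus we have a $(2l^2,4,l)$-code. Each witness in Proposition 4.1 records the labels along a cycle that winds around the torus, in the grid or in its dual.

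Proposition 4.2 gives a problem in dimension $8l^2$ with at most $640\,l^2N^4$ constraints, criteria and efficient edges each. All its efficiency equivalent polyhedra have size at least $(N/2)^l$. For $l=5$ the dimension is $200$, and data of size $O(N^4)$ already force size at least $N^5/32$.
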